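# Completing State Representations from Complementary Views of the Past and the Future

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn a dynamical system when its whole state can be seen twice: from tests on the future, and from features of the past. We show that each direction of the state needs to be seen only once. Take a finite-rank system, a set of tests, and a user-supplied representation $f$. Suppose that, modulo the directions with which $f$ is correlated, the state is a linear function of $f$ and the test predictions, and that this decomposition has coefficients at most $\Lambda$ in $\Lambda$-stable coordinates. Then the law of the first $L$ observations can be learned to total variation error $\varepsilon$ from independent trajectories. The time is polynomial in $L$, $\Lambda$, $1/\varepsilon$, the alphabet size, and the numbers of tests and features. Neither the tests nor $f$ need be complete, and we assume neither core histories nor a lower bound on Hankel singular values. The result covers hidden Markov models in which the kernel of the test matrix lies in the range of the feature matrix, provided the nonzero singular values of both are inverse polynomial.

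## 1 Introduction

Predictive State Representations (PSRs) describe a system by its predictions of future events, called tests [2]. Spectral algorithms learn them from a matrix of correlations between tests and histories [3, 4]. This matrix must have the same rank as the system and be well conditioned. So the tests must detect every direction of the state, and the histories must excite every direction.

Jiang, Kulesza and Singh [1] asked how an imperfect state representation $f$ can lighten this burden. Their PSR-$f$ model appends $f$ to the test predictions, and they proved that each *linearly relevant* component of $f$ saves one test. Such a component must equal a linear combination of predictions exactly, which a handcrafted feature will seldom do. Their guarantees are also asymptotic, and they assume that core histories are given.

This paper proves a polynomial-time completion theorem in which $f$ needs only to be *correlated* with the directions that the tests miss. Some directions may be visible only from the past and others only from the future. The division can change at every step, and the learner is not told what it is. The main difficulty is that the first kind of direction is naturally tracked backward in time and the second kind forward, so errors in each feed the other. We estimate all time windows together, and show that a calibrated estimate obeys a quadratic identity that stops these errors from compounding.

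## 2 Background

A system emits a trajectory $X=X_1X_2\cdots$ over a finite alphabet $\mathcal O$. Write $P(h)$ for the probability that $X$ starts with $h$. We want the law of $X_{1:L}$, and we receive independent finite trajectories, long enough to evaluate the tests. Norms are Euclidean or spectral unless marked otherwise.

**PSR-$f$.** Given tests $\mathcal T$ and a map $f$ from histories to $[-1,1]^m$, the PSR-$f$ state of [1] is $b(h)=(P_{\mathcal T|h},f(h))$. More generally, we allow any known statistics $\phi_t(X)\in[-1,1]^k$ and put
$$b(h)=\mathbb E[\phi_t(X)\mid X_{1:t}=h].$$
The PSR-$f$ state arises when $\phi_t$ lists the test indicators and $f(X_{1:t})$. We write $f_t$ and $b_t$ for the values of $f$ and $b$ at $X_{1:t}$.

## 3 Complementarity: Definitions and Properties

We first fix coordinates for the true state. They appear only in the analysis.

**Definition 1 (Stable state).** A *state* assigns $z(h)\in\mathbb R^r$ to each history of positive probability so that, for $|h|=t-1<L$,
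$$P(o|h)=\beta_{t,o}^\top z(h),\qquad P(o|h)\,z(ho)=B_{t,o}\,z(h).$$
The second left-hand side is zero when $P(o|h)=0$. The state is *$\Lambda$-stable* if $r$, $\|z(h)\|$ and $\|\beta_{t,o}\|$ are at most $\Lambda$, and for all $s<t\le L$,
$$\sum_{o_{s+1},\dots,o_t}\|B_{t,o_t}\cdots B_{s+1,o_{s+1}}\|\le\Lambda .$$

Stability alone is no restriction. The belief of an $r$-state hidden Markov model (HMM) is $r$-stable, and every rank-$r$ system has an $r^{3/2}$-stable state (Appendix A).

Let $z_t=z(X_{1:t})$ and $F_t=\mathbb E[z_tf_t^\top]$. The range of $F_t$ consists of the state directions with which $f$ is correlated.

**Definition 2 (Complementarity).** The pair $(\phi,f)$ is *$(\Lambda,\eta)$-complementary* if there are a $\Lambda$-stable state and matrices $C_t,D_t$ of norm at most $\Lambda$ such that
$$\mathbb E\,\|z_t-C_tb_t-F_tD_tz_t\|\le\eta\qquad(1\le t\le L).\tag{1}$$

In words, $b$ determines the state modulo the range of $F_t$. Tests that are core with respect to $f$, in the sense of [1], give the case $D_t=0$. The case $C_t=0$ uses no tests at all. The next proposition gives mixed cases.

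**Proposition 1.** *Consider an $r$-state HMM, possibly time-varying, and let $\phi_t$ include the test indicators. Let $O_t$ be the matrix of test probabilities given the hidden state at time $t$. Suppose one of the following holds at each time $1\le t\le L$.*

1. *Viewed as a map on some subspace containing the beliefs, $O_t$ satisfies $\ker O_t\subseteq\operatorname{range}F_t$, and the nonzero singular values of $O_t$ and $F_t$ are at least $\gamma$.*
2. *Every hidden state of positive probability has an anchor on one side. That is, either some test has probability at least $\gamma$ from this state and zero from all others, or some $0/1$ coordinate of $f$ fires with probability at least $\gamma$ and only in this state.*

*Then $(\phi,f)$ is $(\max\{r,1/\gamma\},0)$-complementary.*

### 3.1 Rank, Angles, and Learnability

Adding coordinates to $\phi$ or $f$ preserves (1), so we assume that both contain the constant $1$. Then (1) also holds exactly at $t=0$, with $D_0=0$. For $\varepsilon,\delta\in(0,1/2)$, put
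$$N=L\,|\mathcal O|\,k\,m\,\Lambda/\varepsilon .$$
Costs count trajectories, evaluations of $\phi$ and $f$, and operations in exact real arithmetic, including eigendecompositions.

**Theorem 1 (Completion).** *There is an absolute constant $c_0$ with the following property. Suppose $(\phi,f)$ is $(\Lambda,\eta)$-complementary with $\eta\le N^{-c_0}$. Given $\Lambda$, Algorithm 2 has cost $N^{O(1)}\log(1/\delta)$. With probability at least $1-\delta$, it returns a distribution $Q$ on $\mathcal O^L$ with $\mathrm{TV}(P,Q)\le\varepsilon$. Each conditional $Q(o|h)$ can be computed in $N^{O(1)}$ operations, without evaluating $\phi$ or $f$.*

For HMMs, spectral learning with history features $f$ requires $\operatorname{rank}(O_tF_t)=r$. On $\mathbb R^r$, the inclusion in Proposition 1 asks only for
$$\operatorname{rank}O_t+\operatorname{rank}F_t-\operatorname{rank}(O_tF_t)=r .$$

The theorem also changes which features count as useful. Consider the principal angles, in $L^2(P)$, between the span of $f$ and the span of all predictions. Linear relevance in [1] counts the angles equal to $0$. For a minimal state, $\operatorname{rank}F_t$ counts the angles *smaller than $\pi/2$*.

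With short tests, the learned predictions can themselves be used as features. This gives a condition on the angles alone, at the price of a singular value bound.

**Theorem 2.** *Suppose $\phi_t$ depends only on $X_{1:t+\ell}$, and $z$ is a $\Lambda$-stable state. Suppose that $\|\mathbb E[b_tz_t^\top]y\|\ge\|y\|/\Lambda$ for all $1\le t\le L$ and all $y$ in the span of the states at time $t$. Then $P$ can be learned to total variation error $\varepsilon$, with probability at least $1-\delta$, at cost $(N|\mathcal O|^\ell)^{O(1)}\log(1/\delta)$.*

**One unseen direction.** Consider the standard encoding of noisy parity [6], in which $L-1$ uniform signs are followed by a noisy label. The pair (1, partial parity) is an $O(1)$-stable state. With one-step tests and $f\equiv1$, only its second direction is missed. So neither theorem can allow one exceptional direction, unless noisy parities are learnable in polynomial time.

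## 4 Learning by Calibrating Windows

The learner constructs $Q(o|h)$ one history length at a time, keeping every conditional at least $\mu=\varepsilon/(2L|\mathcal O|)$. Fix a stage $n<L$, so that $Q$ is already defined on $\mathcal O^n$. Below, $x\in\mathcal O^n$, $\mathbb E_Q$ averages over $x\sim Q$, and $q_t=Q(x_t|x_{1:t-1})$. The analysis of a stage will not assume that $Q$ is close to $P$.

**Windows.** Let $I_{t,o}=\mathbf 1\{X_t=o\}$, and extend both sets of statistics by one symbol:
$$\phi_t^+=\big(\phi_t,\,(I_{t+1,o}\phi_{t+1})_{o}\big),\qquad f_s^+=\big(f_s,\,(I_{s,o}f_{s-1})_{o}\big).$$
The second part of $f_0^+$ is zero. For $0\le s\le t\le n$, define
$$W_{t,s}(x)=\frac{\mathbb E\big[\phi_t^+\,\mathbf 1\{X_{s+1:t}=x_{s+1:t}\}\,f_s^{+\top}\big]}{q_{s+1}\cdots q_t}.\tag{2}$$
Let $W(x)\in\mathbb R^d$ list all these entries. They include the numbers $p_o(x)=P(xo)/Q(x)$, which lie in $W_{n,0}$ and determine the next conditional.

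**Splicing.** We cannot evaluate $W$, but we can estimate its correlation with any computable $g:\mathcal O^n\to[-1,1]$. Draw $x_{1:s}$ from $Q$, copy $x_{s+1:t}$ from an independent real trajectory $X$, and continue to length $n$ using $Q$. The denominator of (2) cancels, which gives
$$\mathbb E_Q[g\,W_{t,s}]=\mathbb E\big[g(x)\,\phi_t^+f_s^{+\top}\big].\tag{3}$$
Taking $g$ to be the sign of an entry shows that $\mathbb E_Q\|W\|\le d$.

### 4.1 The algorithm

We maintain a positive definite matrix $\Gamma$ and a function $c:\mathcal O^n\to\mathbb R^d$ that estimates $\Gamma^{-1/2}W$. The estimate is tested against polynomials in its own values.

Let $\chi(x)=\mathbf 1\{\|c(x)\|\le\lambda\}$. Let $\psi(x)\in[-1,1]^{d'}$ be $\chi(x)$ times the vector of all monomials of degree at most 5 in the variables
$$c_j(x)/\lambda\qquad\text{and}\qquad \mu\,\mathbf 1\{x_t=o\}/q_t .\tag{4}$$
Both $d$ and $d'$ are $N^{O(1)}$. The parameters are
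$$\lambda=104\,d'L/\varepsilon,\qquad\sigma=N^{-c_0},\qquad j_*=2d\ln(4d/\sigma^2).$$
Every estimate below is a sample mean over fresh data, using (3) where needed.

---

**Algorithm 1** Calibrating the windows

1. $\Gamma:=\sigma^2I$.
2. $c:=0$.
3. Compute an estimate $\hat\Sigma$ of $\mathbb E_Q[\psi\psi^\top]$ to accuracy $\sigma^2$. Put $\chi':=\chi\cdot\mathbf 1\{\psi^\top(\hat\Sigma+\sigma^2I)^{-1}\psi\le\lambda\}$. Let $\mathcal G$ consist of the coordinates of $\psi$ and of $\chi'\psi$.
4. For each $g\in\mathcal G$, estimate $e_g=\mathbb E_Q[g(\Gamma^{-1/2}W-c)]$ to accuracy $\sigma/4$. If some $\|\hat e_g\|>\sigma$, set $c:=c+\frac\sigma2\,g\,\hat e_g/\|\hat e_g\|$ and go to line 3.
5. For each $g=c_j/(\lambda+1)$, estimate $v_g=\mathbb E_Q[gW]$ to accuracy $\sigma/\sqrt{j_*}$. If some $\|\Gamma^{-1/2}\hat v_g\|>2$, set $\Gamma:=\Gamma+\hat v_g\hat v_g^\top$ and restart at line 2.

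**Output:** $\hat W:=\Gamma^{1/2}c$, stored as $\Gamma$ and the list of updates to $c$.

---

**Algorithm 2** Completing a state representation

For $n=0,\dots,L-1$:

1. Run Algorithm 1. Let $\hat p(x)$ be the entries of $\hat W(x)$ that correspond to $p(x)$.
2. Normalize the positive part of $\hat p(x)$ to a distribution $\pi(\cdot|x)$. Use the uniform distribution if that part is zero.
3. Set $Q(o|x):=\mu+(1-|\mathcal O|\mu)\,\pi(o|x)$.

---

Line 5 ensures that $\hat W$ is nearly an average of true windows with moderate weights. The analysis can then apply the same average to quantities that are never observed.

**Lemma 1 (Calibration).** *Suppose all estimates meet their stated accuracy. Then Algorithm 1 restarts at most $j_*$ times and makes at most $8\lambda d/\sigma^3$ updates per pass. On termination there are at most $j_*$ functions $g_i$ with $|g_i|\le1$, and a matrix $A$ with $\|A\|\le1$, such that the operation*
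$$\bar Z(x):=\sum_i\big(Ac(x)\big)_i\;\mathbb E_Q[g_iZ]\tag{5}$$
*and the final $\chi,\chi',\psi,\mathcal G$ satisfy the following.*

- *(a) $Q(\chi'=0)\le\varepsilon/(8L)$.*
- *(b) $\|\hat W(x)-\bar W(x)\|\le2\sigma\lambda$ whenever $\chi(x)=1$.*
- *(c) $\|\mathbb E_Q[g(\bar W-W)]\|\le2\sigma(\lambda+\sqrt{1+j_*d})$ for all $g\in\mathcal G$.*
- *(d) $(y^\top\psi(x))^2\le\lambda\big(\mathbb E_Q(y^\top\psi)^2+2\sigma^2\|y\|^2\big)$ for all $y$, whenever $\chi'(x)=1$.*

### 4.2 From calibration to accuracy

Calibration normally says little about accuracy, because the error may be uncorrelated with everything we test. Complementarity rules this out.

Put $\Pi_t=I-F_tD_t$, and define
$$T_t=\begin{bmatrix}\Pi_t\\(\beta_{t+1,o}^\top)_o\end{bmatrix},\qquad T_t^+=\begin{bmatrix}T_t\\(\Pi_{t+1}B_{t+1,o})_o\end{bmatrix},\qquad F_s^+=\mathbb E[z_sf_s^{+\top}]=\big[F_s,\ (B_{s,o}F_{s-1})_o\big].$$
The symbols $\Pi,T,T^+,F,F^+,D$ denote the corresponding block diagonal matrices over times $0,\dots,n$.

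Let $G(x)$ have identity blocks on its diagonal and $-B_{t,x_t}/q_t$ in block $(t,t-1)$. Its inverse $R(x)$ is block lower triangular, with
$$R_{t,s}=\frac{B_{t,x_t}\cdots B_{s+1,x_{s+1}}}{q_t\cdots q_{s+1}}.$$
Because of the one-symbol extensions,
$$F=F^+U_0,\qquad GF=F^+U_1,\qquad T=U_2T^+,\qquad \Pi G=U_3T^+.\tag{6}$$
Here $U_0,U_2$ select coordinates. The matrices $U_1,U_3$ are affine in the numbers $\mathbf 1\{x_t=o\}/q_t$ and have norm at most $1+1/\mu$.

Apply (5) to $R$, and let $\Delta=\bar R-R$. Our goal is to bound $T\Delta F^+$. Put
$$Y=G\Delta F^+=(G\bar R-I)F^+,$$
and define four *defects*:
$$E_0=\text{block diagonal of }T\Delta F^+,\qquad E_1=\Pi Y,\qquad E_2=T\Delta GF,\qquad E_3=T\bar RFDY .$$
Since $\Delta F^+=RY$ and $Y=E_1+FDY$, we have
$$T\Delta F^+=TRE_1+E_3-T\Delta FDY .\tag{7}$$
The last term is quadratic in $\Delta$. It vanishes in the one-sided case $D=0$.

From now on, $a\lesssim a'$ means $a\le(N\ln(e/\sigma))^{O(1)}a'$, where the exponent is absolute and does not depend on $c_0$.

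**Lemma 2 (Small defects).** *Suppose $\eta\le\sigma$ and the conclusions of Lemma 1 hold. Outside a set of $Q$-probability $3\varepsilon/(8L)$, we have $\chi'=1$, $\|R\|+\|\bar R\|\lesssim1$, and $\max_i\|E_i\|\lesssim\sigma^{1/4}$.*

**Lemma 3 (Rigidity).** *Fix $x$. Let $K\ge n+1$ bound the norms of $G,R,\bar R,T,F^+,D,U_1$. If all four defects have norm at most $\rho\le1/(104K^7)$, then every block row of $T\Delta F^+$ has norm at most $44K^6\rho$.*

Lemma 3 is the central step. A direct bound on the quadratic term would multiply the error at every time step. Instead we write one commutator in two ways:
$$FDG-GFD=G\Pi-\Pi G.$$
The left side shows that errors re-enter through directions that $f$ can excite. The right side shows that they re-enter with small norm. Together these facts give a contraction.

## 5 Related Work

The closest work is [1], which introduced the completion problem and the use of principal angles in it. Polynomial guarantees for spectral learning [3, 6] depend on a well-conditioned correlation matrix between past and future. History features that are only correlated with the state appear in [4], and as instrumental variables in [5]. In both, the tests and the features must each cover the entire state. Stagewise training of predictive filters was studied in [17].

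Observable HMMs fall under the case $D_t=0$. For these and related controlled models, [7, 8] obtain polynomial sample complexity using optimization oracles, and [9] obtains quasi-polynomial time. Other work obtains polynomial time by querying conditional distributions [10, 11] or logits [12]. Theorem 1 uses passive data and no oracle. Its main content is the mixed case, for which we know of no earlier polynomial guarantee.

Several ingredients are borrowed. Line 4 of Algorithm 1 is the boosting procedure behind regularity lemmas and multicalibration [13, 14]. Line 5 uses the determinant argument familiar from barycentric spanners [15], and related devices appear in [11, 12]. The cutoff in line 3 is outlier removal in the style of [16]. What this paper adds is the complementarity condition, the calibration of spliced windows, and the rigidity argument based on (7).

## 6 Conclusions

An imperfect representation and an incomplete set of tests suffice for polynomial-time learning when they jointly cover the state with polynomially bounded coefficients. The result concerns finite horizons and uncontrolled systems. Its exponents are large and have not been optimized, and the output is a next-symbol predictor rather than a PSR. A practical algorithm with the same guarantee remains to be found.

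## Appendix

## A Stable States and Proof of Proposition 1

For an HMM, let $z$ be the belief. A product of update matrices is nonnegative, so its norm is at most the sum of its entries. Summing over all words of a given length gives $r$. Also $\|z\|\le1$ and $\|\beta_{t,o}\|\le\sqrt r$.

For a rank-$r$ system, consider the span of the conditional laws of the remaining trajectory at time $t$, with the $\ell_1$ norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Let $z$ be these coordinates, padded with zeros. Then $\|z\|,\|\beta_{t,o}\|\le\sqrt r$. A word $u$ acts by $\nu\mapsto\nu(u\,\cdot)$, and $\sum_u\|\nu(u\,\cdot)\|_1=\|\nu\|_1$. Each of the $r$ columns therefore contributes at most $\sqrt r$ to the sum in Definition 1.

***Proof of Proposition 1.*** The test predictions are $O_tz_t$. In case 1, extend $O_t$ by zero on the orthogonal complement of the given subspace, and write $\dagger$ for the pseudoinverse. Then $(I-O_t^\dagger O_t)z_t\in\operatorname{range}F_t$. Let $C_t$ apply $O_t^\dagger$ to the test predictions, and take $D_t=F_t^\dagger(I-O_t^\dagger O_t)$.

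In case 2, assign one anchor to each hidden state $i$ of positive probability. If it is a test, then $z_{t,i}$ is its prediction divided by a number at least $\gamma$. If it is a feature, then the $i$th unit vector is a column of $F_t$ divided by a number at least $\gamma$. Distinct states have distinct anchors, so the resulting $C_t$ and $D_t$ have norm at most $1/\gamma$. $\square$

## B Proofs of Sec. 4

***Proof of Lemma 1.*** Every $g\in\mathcal G$ vanishes where $\|c\|>\lambda$. Hence $\|c\|\le\lambda+1$ throughout.

*Updates.* For fixed $\Gamma$, let
$$\Phi(c)=\mathbb E_Q\big[\tfrac12\|c\|^2-c^\top\Gamma^{-1/2}W\big].$$
Then $\Phi(0)=0$ and $\Phi\ge-(\lambda+1)d/\sigma$. An update changes $\Phi$ by at most $-\frac\sigma2\cdot\frac{3\sigma}4+\frac{\sigma^2}8=-\frac{\sigma^2}4$. This bounds the number of updates.

*Restarts.* Each restart multiplies $\det\Gamma$ by at least 5. By (3), the entries of $\hat v_g$ lie in $[-1,1]$. Comparing determinant and trace after $j\ge1$ restarts gives $5^j\le(1+j/\sigma^2)^d$. Using $\ln j\le j/(2d)+\ln(2d)$,
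$$j\le d\ln(2j/\sigma^2)\le j/2+d\ln(4d/\sigma^2).$$
So $j\le j_*$.

*Parts (a) and (d).* On termination, $\|\Gamma^{-1/2}v_g\|\le3$ for every $g$ in line 5. Since $\Phi\le0$,
$$\mathbb E_Q\|c\|^2\le2\,\mathbb E_Q[c^\top\Gamma^{-1/2}W]\le6d(\lambda+1).$$
Thus $Q(\chi=0)\le12d/\lambda$. With $\Sigma=\mathbb E_Q[\psi\psi^\top]$, we have
$$\Sigma\preceq\hat\Sigma+\sigma^2I\preceq\Sigma+2\sigma^2I.$$
By the first inequality, the quadratic form in line 3 has mean at most $d'$. Hence $Q(\chi'=0)\le(12d+d')/\lambda\le\varepsilon/(8L)$. The second inequality and Cauchy–Schwarz give (d).

*Parts (b) and (c).* Let $g_i$ be the functions that caused restarts. Let $V$ and $\hat V$ have columns $v_{g_i}$ and $\hat v_{g_i}$. Then $\Gamma=\sigma^2I+\hat V\hat V^\top$ and $\|V-\hat V\|\le\sigma$. Put $A=\hat V^\top\Gamma^{-1/2}$, so that $\|A\|\le1$ and $\bar W=VAc$. We obtain
$$\hat W-\bar W=\sigma^2\Gamma^{-1/2}c+(\hat V-V)Ac,$$
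which has norm at most $2\sigma\|c\|$. This proves (b).

Finally, for $g\in\mathcal G$ we have $\mathbb E_Q[g(W-\hat W)]=\Gamma^{1/2}e_g$, with $\|e_g\|\le2\sigma$ and $\|\Gamma\|\le1+j_*d$. Together with (b), this gives (c). $\square$

***Proof of Lemma 2.***

*Step 1: the matrix $T^+\Delta F^+$ is calibrated.* Fix $s\le t$. For a random vector $Z$, let $\langle Z\rangle$ denote (2) with $Z$ in place of $\phi_t^+$. Summing over windows shows that $\mathbb E_Q\|\langle Z\rangle\|\lesssim\mathbb E\|Z\|$. Definition 1 gives $R_{t,s}F_s^+=\langle z_t\rangle$. With $\xi_t=\Pi_tz_t-C_tb_t$, conditioning on the history yields
$$\begin{aligned}
\Pi_t\langle z_t\rangle&=C_t\langle\phi_t\rangle+\langle\xi_t\rangle,\\
\beta_{t+1,o}^\top\langle z_t\rangle&=\langle I_{t+1,o}\rangle,\\
\Pi_{t+1}B_{t+1,o}\langle z_t\rangle&=C_{t+1}\langle I_{t+1,o}\phi_{t+1}\rangle+\langle I_{t+1,o}\xi_{t+1}\rangle .
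\end{aligned}\tag{8}$$
Arrange $W$ as a block lower triangular matrix. Then (8) says that $T^+RF^+=C^+W+\Xi$. Here $C^+$ is constant with $\|C^+\|\lesssim1$, and $\mathbb E_Q\|\Xi\|\lesssim\eta$ by (1).

Operation (5) commutes with multiplication by constant matrices, and it satisfies
$$\|\bar Z(x)\|\le\sqrt{j_*}\,\|c(x)\|\,\mathbb E_Q\|Z\|.\tag{9}$$
Put $H=T^+\Delta F^+=C^+(\bar W-W)+\bar\Xi-\Xi$. Lemma 1(c) and (9) give
$$\|\mathbb E_Q[gH]\|\lesssim\sigma\qquad(g\in\mathcal G).\tag{10}$$

*Step 2: the defects are polynomials.* Say that a matrix function has *degree $j$* if its entries are polynomials of degree at most $j$ in the variables (4), with coefficients $\lesssim1$. The coefficients may depend on the unknown system. By (10) and linearity, every $Z$ of degree 5 with the shape of $H$ satisfies
$$\big|\mathbb E_Q[\chi\operatorname{tr}(Z^\top H)]\big|+\big|\mathbb E_Q[\chi'\operatorname{tr}(Z^\top H)]\big|\lesssim\sigma.\tag{11}$$

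Stability gives $\mathbb E_Q\|R_{t,s}\|\le\Lambda$, so $\mathbb E_Q\|R\|\lesssim1$. By (5), $\bar R$ is a fixed linear function of $c$, of norm at most $\sqrt{j_*}\,\mathbb E_Q\|R\|$. It therefore has degree 1, as do $G$, $U_1$ and $U_3$.

Now use $R_{t,t}=I$, $G\Delta=G\bar R-I$ and $\Delta G=\bar RG-I$. These show that $E_0$ has degree 1, that $Y,E_1,E_2$ have degree 2, and that $E_3$ has degree 3.

*Step 3: the first three defects.* By (6), these are also linear in $H$:
$$E_0=\text{block diagonal of }U_2H,\qquad E_1=U_3H,\qquad E_2=U_2HU_1.$$
Their squared Frobenius norms equal $\operatorname{tr}(Z^\top H)$ for $Z=U_2^\top E_0$, $U_3^\top E_1$ and $U_2^\top E_2U_1^\top$, respectively. So (11) gives $\mathbb E_Q[\chi\|E_i\|_F^2]\lesssim\sigma$. Applying Lemma 1(d) to each entry gives
$$\|E_i(x)\|\lesssim\sqrt\sigma\qquad\text{whenever }\chi'(x)=1,\quad i=0,1,2.\tag{12}$$

*Step 4: the last defect.* By (7), $E_3=U_2H(I+U_0DY)-TRE_1$. Therefore
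$$\|E_3\|_F^2=\operatorname{tr}(Z^\top H)-\operatorname{tr}(E_3^\top TRE_1),\qquad Z=U_2^\top E_3(I+U_0DY)^\top .$$
This $Z$ has degree 5. Where $\chi'=1$, we have $\|E_3\|\lesssim1$ and the pointwise bound (12). Hence
$$\mathbb E_Q[\chi'\|E_3\|_F^2]\lesssim\sigma+\sqrt\sigma\,\mathbb E_Q\|R\|\lesssim\sqrt\sigma .$$
Apply Markov's inequality to $\chi'\|E_3\|_F^2$ and to $\|R\|$, each at level $\varepsilon/(8L)$. Combining this with Lemma 1(a), (9) and (12) finishes the proof. $\square$

***Proof of Lemma 3.*** For a block vector, the subscript $t$ selects block $t$, and the subscript $<t$ sets blocks $t,\dots,n$ to zero. Define
$$\mathcal U=\{a:\ \|a\|\le8K^3,\ \|F^+a\|\le1\},\qquad \delta_t=\max_{a\in\mathcal U}\|(T\Delta F^+a)_t\| .$$
We prove by induction on $t$ that $\delta_t\le44K^5\rho$.

Fix $a\in\mathcal U$ and put $\zeta=\Delta F^+a$. Then $\|\zeta\|\le2K$ and $G\zeta=Ya$. Let $v=(FDG-GFD)\zeta$. By (6),
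$$v=F^+a',\qquad a'=U_0DG\zeta-U_1D\zeta,\qquad\|a'\|\le4K^3 .$$
Since $FD=I-\Pi$, we also have $v=G\Pi\zeta-E_1a$. The matrix $G$ is block lower triangular, and the rows of $\Pi$ are among those of $T$. So the induction hypothesis gives
$$\|v_{<t}\|\le K\sum_{s<t}\delta_s+8K^3\rho\le52K^7\rho\le\tfrac12 .$$
Because $F^+$ is block diagonal, $F^+a'_{<t}=v_{<t}$. It follows that $2a'_{<t}\in\mathcal U$.

Apply (7) to $a$ and substitute $FDG\zeta=GFD\zeta+v$. This gives
$$T\zeta=(TRE_1+E_3)a-E_2D\zeta-T\Delta F^+a'.$$
The first two terms have norm at most $16K^5\rho$ and $2K^2\rho$. Since $\Delta$ is block lower triangular,
$$(T\Delta F^+a')_t=(T\Delta F^+a'_{<t})_t+(E_0a')_t,$$
which has norm at most $\delta_t/2+4K^3\rho$. Maximizing over $a$ gives $\delta_t\le\delta_t/2+22K^5\rho$, which completes the induction.

Finally, $a/K\in\mathcal U$ for every unit vector $a$. $\square$

## C Proofs of the Theorems

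***Proof of Theorem 1.***

*Cost.* We stop the algorithm if it exceeds the iteration bounds of Lemma 1. It then makes $N^{O(1)}$ estimates. Each is a mean of variables bounded by $N^{O(1)}$, needed to accuracy $N^{-O(1)}$. By Hoeffding's inequality and a union bound, $N^{O(1)}\log(1/\delta)$ samples make all of them accurate with probability at least $1-\delta$. Assume this event.

To evaluate $Q$ along a string, compute $q_1,q_2,\dots$ in order and store them. Each requires replaying one stage's updates on one prefix, using the earlier $q_t$. Evaluation and sampling therefore cost $N^{O(1)}$, and they involve neither $\phi$ nor $f$.

*One stage.* Outside the exceptional set of Lemma 2, the norms in Lemma 3 are bounded by some $K\lesssim1$, and the defects by some $\rho\lesssim\sigma^{1/4}$. We have $N\ge2$ and $\sigma=N^{-c_0}$, and the hidden factors depend on $\sigma$ only logarithmically. So a large enough absolute $c_0$ ensures
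$$104K^7\rho\le1,\qquad|\mathcal O|\,(44K^6\rho+2\sigma\lambda)\le\frac{\varepsilon}{8L}.$$
By the middle line of (8), $p_o$ is an entry of $TRF^+$. Thus $\bar p_o-p_o$ is an entry of $T\Delta F^+$. Lemmas 3 and 1(b) give $\|\hat p-p\|_1\le\varepsilon/(8L)$ outside the exceptional set. Hence
$$\mathbb E_Q\min\{1,\|\hat p-p\|_1\}\le\frac{\varepsilon}{2L}.\tag{13}$$

*Summing the stages.* Let $\tau_n$ be the total variation distance between $P$ and $Q$ on $\mathcal O^n$. Since $1-\tau_n=\sum_x\min\{P(x),Q(x)\}$,
$$\tau_{n+1}\le\tau_n+\sum_{x\in\mathcal O^n}\min\{P(x),Q(x)\}\ \mathrm{TV}\big(P(\cdot|x),Q(\cdot|x)\big).$$
When $P(x)>0$, clipping and normalizing give
$$\mathrm{TV}\big(P(\cdot|x),\pi(\cdot|x)\big)\le\frac{\|\hat p-p\|_1}{\|p\|_1},\qquad\text{where }\|p\|_1=\frac{P(x)}{Q(x)}.$$
Each summand is therefore at most $Q(x)\big(\min\{1,\|\hat p-p\|_1\}+|\mathcal O|\mu\big)$. By (13), $\tau_{n+1}\le\tau_n+\varepsilon/L$, and so $\tau_L\le\varepsilon$. $\square$

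***Proof of Theorem 2.*** We may assume $\varepsilon\le1/(8\Lambda^2\sqrt k)$. For $n=1,\dots,L$, we construct a model $Q^n$ within $\varepsilon$ of the law of $X_{1:n}$. Let $V_t$ be the span of the states at time $t$.

Given $Q^{n-1}$ and $1\le s\le n-1-\ell$, let $\hat b_s$ be the conditional mean of $\phi_s$ given $X_{1:s}$ under $Q^{n-1}$. It is computed by summing over $|\mathcal O|^\ell$ continuations. The conditional laws under $P$ and $Q^{n-1}$ have expected $\ell_1$ distance at most $4\varepsilon$, so
$$\mathbb E\|b_s-\hat b_s\|\le4\sqrt k\,\varepsilon\le\frac1{2\Lambda^2}.$$
Hence $\|\mathbb E[\hat b_sz_s^\top]y\|\ge\|y\|/(2\Lambda)$ for $y\in V_s$. Projecting onto $V_s$ gives, for every $y\in\mathbb R^r$,
$$\mathbb E|y^\top z_s|\le2\Lambda^2\,\|\mathbb E[\hat b_sz_s^\top]y\|.\tag{14}$$
This also holds at $s=0$, with $\hat b_0=1$.

For $1\le t\le n$, put $s=\max\{0,t-\ell-1\}$. Define features
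$$\tilde f_t=\big(\mathbf 1\{X_{s+1:t}=u\}\,\hat b_s\big)_{u\in\mathcal O^{t-s}},$$
padded with zeros to a common length, and let $\tilde F_t=\mathbb E[z_t\tilde f_t^\top]$. Write $B_u$ for the product of the update matrices along $u$. The blocks of $\tilde F_t^\top y$ are $\mathbb E[\hat b_sz_s^\top]B_u^\top y$. For $y\in V_t$, the hypothesis and (14) give
$$\frac{\|y\|}\Lambda\le\sqrt k\,\mathbb E|y^\top z_t|=\sqrt k\sum_u\mathbb E|y^\top B_uz_s|\le2\Lambda^2\sqrt{k|\mathcal O|^{\ell+1}}\;\|\tilde F_t^\top y\| .$$
So $\tilde F_t$ has range $V_t$, and $\|\tilde F_t^\dagger\|\le2\Lambda^3\sqrt{k|\mathcal O|^{\ell+1}}$. Condition (1) therefore holds exactly for $\tilde f$, with $C_t=0$ and $D_t=\tilde F_t^\dagger$.

Theorem 1, with horizon $n$ and failure probability $\delta/L$, now produces $Q^n$. Evaluating $Q^n$ does not call the features, so the cost does not compound across the $L$ runs. $\square$
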